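# Continuity and Optimal Control of the Landau-de Gennes Flow with Unequal Elastic Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the controlled $L^2$-gradient flow of the Landau-de Gennes (LdG) energy with weak anchoring on a bounded Lipschitz domain in $\mathbb R^3$. Surowiec and Walker proved that its states are continuous in space-time for one elastic constant and a truncated bulk potential, and left more general elastic energies open. We prove continuity for the quadratic elastic energy with four constants, whenever its gradient part is positive definite. The potential is an untruncated polynomial with positive definite leading part, which is either of degree four or six or has convex leading part. The initial state is continuous, the bulk and boundary controls lie in $L^r$ and $L^s$ with $r>5/2$ and $s>4$, and no time derivative of the controls is needed. The sup-norm bound is independent of the time horizon and sublinear in the controls, with optimal exponents. The proof replaces the maximum principle by a Liouville theorem for ancient solutions. For bounded, closed, convex control sets, we deduce existence of optimal controls under feasible pointwise state constraints, and optimality conditions of Fritz John type for constraints such as eigenvalue bounds and finitely many prescribed defects.

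## 1. Introduction

Many uses of nematic liquid crystals (LCs) rely on steering their orientational order through surface treatments and applied fields. The LdG theory encodes this order in a symmetric, traceless tensor $Q$. Two natural design requirements are pointwise: the eigenvalues of $Q$ should stay in the physical range, and $Q$ should vanish where a defect is wanted. A control theory for such requirements needs continuous states.

Surowiec and Walker [20] set up an optimal control framework for the LdG gradient flow. Their continuity result [20, Thm. 3.11] splits the system into five scalar heat equations, which is possible only in the one-constant model. They also modify the potential to have quadratic growth, and require $Q_0\in H^1$ and a time derivative of the boundary control. They name general elastic constants, constraints that place defects, and second-order sensitivities as matters for further work.

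Our main result, Theorem 3.5, gives continuity on every bounded Lipschitz domain in $\mathbb R^3$ for the whole positive definite range of the quadratic elastic energy, without the truncation or the two additional hypotheses on the data. For the usual quartic potential it yields
$$
\|Q(t)\|_\infty\le c\Big(1+\min\{\|Q_0\|_\infty,t^{-1/2}\}+\|U_\Omega\|_{L^r}^{\frac{r}{3r-5}}+\|U_\Gamma\|_{L^s}^{\frac{s}{2s-4}}\Big),\qquad r>\tfrac52,\ s>4,
$$
where $U_\Omega,U_\Gamma$ are the controls and $c$ does not depend on the final time. Neither exponent on the controls can be lowered. The theorem also covers sixth-order potentials with positive definite leading part, which are energy critical and need not be convex at infinity.

Section 2 describes the model, the control problem, and related work. The forward problem is solved in Section 3. Sections 4 and 5 treat existence of optimal controls and optimality conditions, and Section 6 lists what remains open. The linear estimates and the more routine arguments are in the appendices.

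## 2. Liquid Crystal Theory

*Notation.* Let $\mathbf S_0$ be the space of symmetric, traceless $3\times3$ tensors. Functions take values in $\mathbf S_0$ or $\mathbf S_0^3$ unless the context says otherwise, and derivatives of potentials are taken within $\mathbf S_0$. The domain $\Omega\subset\mathbb R^3$ is bounded and Lipschitz, with boundary $\Gamma$ and outer normal $\nu$. We set
$$
\mathcal C=\Omega\times(0,T),\quad \mathcal G=\Gamma\times(0,T),\quad \mathbf V=H^1(\Omega),\quad \mathbf H=L^2(\Omega),
$$
$$
\mathcal W=L^2(0,T;\mathbf V)\cap H^1(0,T;\mathbf V^*),\qquad \mathcal Y=\mathcal W\cap C(\overline{\mathcal C}).
$$
The $L^2$ products on $\Omega$ and $\Gamma$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$. Positive constants $c,C$ may change from line to line.

### 2.1. Landau-de Gennes Model

With $\eta_\Omega,\eta_\Gamma>0$, the free energy is
$$
\mathcal E[Q]=\int_\Omega\big(W(Q,\nabla Q)+\psi(Q)-\eta_\Omega U_\Omega:Q\big)+\frac{\eta_\Gamma}{2}\int_\Gamma|Q-U_\Gamma|^2,
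$$
$$
2W=\ell_1|\nabla Q|^2+\ell_2|\operatorname{div}Q|^2+\ell_3\,\partial_jQ_{ik}\partial_kQ_{ij}+\ell_4\,\epsilon_{jkl}Q_{ji}\partial_lQ_{ki}.
$$
The correlation length is absorbed into $\psi$. The following is assumed throughout, except where another potential is specified.

**Assumption 2.1.** The chiral constant $\ell_4$ is arbitrary, and
$$
\ell_1>0,\qquad -\ell_1<\ell_3<2\ell_1,\qquad \ell_2>-\tfrac35\ell_1-\tfrac1{10}\ell_3. \tag{2.1}
$$
The potential $\psi$ is a polynomial of even degree $m\ge4$. Its leading homogeneous part $h$ is positive on $\mathbf S_0\setminus\{0\}$, and either $m\le6$ or $h$ is convex.

This includes the quartic potential
$$
\psi(Q)=a_0-\tfrac{a_2}{2}\operatorname{tr}Q^2-\tfrac{a_3}{3}\operatorname{tr}Q^3+\tfrac{a_4}{4}(\operatorname{tr}Q^2)^2,\qquad a_4>0. \tag{2.2}
$$
It also includes the sixth-order potentials used for biaxial phases [14], with $h=a_6(\operatorname{tr}Q^2)^3+a_6'(\operatorname{tr}Q^3)^2$, $a_6>0$ and $a_6'>-6a_6$.

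Write the first three terms of $2W$ as $\mathbb A\nabla Q\cdot\nabla Q$ with $\mathbb A$ constant and symmetric. Condition (2.1) is equivalent to
$$
\mathbb A\xi\cdot\xi\ge\lambda|\xi|^2\quad\text{for all }\xi\in\mathbf S_0^3 \tag{2.3}
$$
with some $\lambda>0$; see [7, 13].

The chiral part of $W$ equals $\sum_l Q:B_l\partial_lQ$ with constant skew-symmetric maps $B_l$ on $\mathbf S_0$. After one integration by parts, the first variation of $\int_\Omega W+\frac{\eta_\Gamma}2\int_\Gamma|Q|^2$ is the symmetric form
$$
a(Q,P)=(\mathbb A\nabla Q,\nabla P)+(\mathbb BQ,\nabla P)+(bQ,P)_\Gamma,
$$
where $\mathbb BQ=(-2B_lQ)_l$ and $b=\eta_\Gamma I+\sum_l\nu_lB_l\in L^\infty(\Gamma)$. It satisfies $a(P,P)\ge\frac\lambda2\|\nabla P\|_2^2-C\|P\|_2^2$.

A weak solution of the gradient flow is a function $Q\in\mathcal W$ with $Q(0)=Q_0$ and
$$
\langle Q_t,P\rangle+a(Q,P)+(\psi'(Q),P)=\eta_\Omega(U_\Omega,P)+\eta_\Gamma(U_\Gamma,P)_\Gamma \tag{2.4}
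$$
for all $P\in\mathbf V$ and a.e. $t$.

### 2.2. Optimal control problem

Given targets $Z_{\mathcal C}\in L^2(\mathcal C)$, $Z_{\mathcal G}\in L^2(\mathcal G)$, $Z_T\in\mathbf H$ and nonnegative weights, let
$$
J_1(Q)=\tfrac{\beta_{\mathcal C}}2\|Q-Z_{\mathcal C}\|^2_{L^2(\mathcal C)}+\tfrac{\beta_{\mathcal G}}2\|Q-Z_{\mathcal G}\|^2_{L^2(\mathcal G)}+\tfrac{\beta_T}2\|Q(T)-Z_T\|^2_{\mathbf H},
$$
$$
J_2(U)=\tfrac{\alpha_{\mathcal C}}2\|U_\Omega\|^2_{L^2(\mathcal C)}+\tfrac{\alpha_{\mathcal G}}2\|U_\Gamma\|^2_{L^2(\mathcal G)}+\tfrac\gamma2\|\partial_tU_\Gamma\|^2_{L^2(\mathcal G)}.
$$
Fix $r\in(5/2,\infty)$ and $s\in(4,\infty)$. The control space is $\mathcal U=L^r(\mathcal C)\times L^s(\mathcal G)$. If $\gamma>0$, we intersect its second factor with $H^1(0,T;L^2(\Gamma))$. For closed convex sets $\mathcal U_{\rm ad}\subset\mathcal U$ and $\mathcal K\subset C(\overline{\mathcal C})$, the problem is
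$$
\text{minimize } J_1(Q)+J_2(U)\quad\text{subject to (2.4)},\quad U\in\mathcal U_{\rm ad},\quad Q\in\mathcal K. \tag{2.5}
$$
The case $\gamma=\alpha_{\mathcal G}$, $\mathcal K=C(\overline{\mathcal C})$ is the problem of [20]. Our main example is
$$
\mathcal K=\big\{P:\ \lambda_{\min}(P)\ge-\tfrac13\text{ on }\overline{\mathcal C},\quad |P|\le\varepsilon\text{ on }\mathcal D,\quad P(z_j)=0\text{ for }1\le j\le n\big\}, \tag{2.6}
$$
where $\mathcal D\subset\overline{\mathcal C}$ is compact, $\varepsilon\ge0$, and $z_j\in\overline{\mathcal C}$. For instance, $\mathcal D$ may be a desired defect line at the final time.

For scalar parabolic equations, the passage from continuous states to measure-valued multipliers is classical [2, 17], and we follow that pattern. The new difficulty is the forward problem. Anisotropic LdG flows have been studied on the torus with a singular potential [12], and in two dimensions with a cubic elastic term [9]. Supercritical reaction-diffusion systems with non-scalar diffusion are treated in [11] under a monotonicity hypothesis. Contreras and Lamy [4] obtain uniform bounds for anisotropic LdG minimizers.

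The closest estimate to ours in form is that of Moinat and Weber [15], who bound solutions of scalar equations with rough forcing by means of the maximum principle. Deriving bounds from a Liouville theorem by rescaling is the method of [8, 16].

On the linear side, Choi and Kim [3] prove local boundedness for parabolic Robin systems on $C^1$ domains and on planar Lipschitz domains. On Lipschitz domains in $\mathbb R^3$, Rellich identities and the resulting Hölder estimates for elliptic systems go back to [5, 6]. The step from elliptic to parabolic estimates follows [10]. We claim no novelty for these ideas, but include a direct proof of the version that we need.

## 3. Well-posedness of the forward problem

In this section $r\in(5/2,\infty]$, $s\in(4,\infty]$ and $q\in(5,\infty]$.

### 3.1. Linear estimates

An *epigraph* is a set $D=\{x_3>\varphi(x_1,x_2)\}$, in some orthonormal coordinates, with $\varphi$ Lipschitz of constant at most $L$. We fix $L$ and $\rho_0\in(0,1]$ so that $\Omega$ coincides with an epigraph in each ball $B_{\rho_0}(x_0)$, $x_0\in\overline\Omega$. The class of epigraphs is invariant under translations and dilations.

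For $x_0\in\overline D$, let
$$
D_\rho=D\cap B_\rho(x_0),\quad \mathcal P_\rho=D_\rho\times(t_0-\rho^2,t_0),\quad \Sigma_\rho=(\partial D\cap B_\rho(x_0))\times(t_0-\rho^2,t_0).
$$
We call $u\in L^2(t_0-\rho^2,t_0;H^1(D_\rho))$ a *local solution with data* $(f,F,g)$ if
$$
\iint_{\mathcal P_\rho}\big(-u:P_t+\mathbb A\nabla u\cdot\nabla P\big)=\iint_{\mathcal P_\rho}\big(f:P+F\cdot\nabla P\big)+\iint_{\Sigma_\rho}g:P
$$
for all $P\in C_c^\infty(B_\rho(x_0)\times(t_0-\rho^2,t_0))$. Hölder seminorms $[\cdot]_\alpha$ refer to the parabolic distance.

**Lemma 3.1.** *There are $\alpha,C>0$, depending only on $L,\lambda,|\mathbb A|,r,q,s$, such that every local solution satisfies*
$$
\|u\|_{L^\infty(\mathcal P_{\rho/2})}+\rho^\alpha[u]_{\alpha;\mathcal P_{\rho/2}}\le C\Big(\rho^{-\frac52}\|u\|_{L^2(\mathcal P_\rho)}+\rho^{2-\frac5r}\|f\|_{L^r(\mathcal P_\rho)}+\rho^{1-\frac5q}\|F\|_{L^q(\mathcal P_\rho)}+\rho^{1-\frac4s}\|g\|_{L^s(\Sigma_\rho)}\Big).
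$$

*Proof.* See Appendix A. ∎

Let $u=\mathsf G_0u_0+\mathsf G(f,F,g)\in\mathcal W$ denote the solution of
$$
\langle u_t,P\rangle+(\mathbb A\nabla u,\nabla P)=(f,P)+(F,\nabla P)+(g,P)_\Gamma\quad(P\in\mathbf V),\qquad u(0)=u_0.
$$

**Proposition 3.2.** *The operator $\mathsf G$ is bounded from $L^r(\mathcal C)\times L^q(\mathcal C)\times L^s(\mathcal G)$ into $\mathcal W\cap C^{\alpha,\alpha/2}(\overline{\mathcal C})$, and hence compact into $C(\overline{\mathcal C})$. If $u_0\in C(\overline\Omega)$, then $\mathsf G_0u_0\in\mathcal Y$. This function is Hölder continuous away from $t=0$, and up to $t=0$ if $u_0$ is Lipschitz. For $0<t\le\min\{T,\rho_0^2\}$,*
$$
\|u(t)\|_\infty\le C\Big(\|u_0\|_\infty+t^{1-\frac5{2r}}\|f\|_r+t^{\frac12-\frac5{2q}}\|F\|_q+t^{\frac12-\frac2s}\|g\|_s\Big), \tag{3.1}
$$
*where the norms of the data are taken over $(0,t)$ and $C$ is independent of $T$.*

*Proof.* See Appendix B. ∎

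A bounded function $Q$ is a weak solution of (2.4) exactly when
$$
Q=\mathsf G_0Q_0+\mathsf G\big(\eta_\Omega U_\Omega-\psi'(Q),\,-\mathbb BQ,\,\eta_\Gamma U_\Gamma-bQ\big). \tag{3.2}
$$

### 3.2. A Liouville theorem

The next result takes the place of the maximum principle.

**Proposition 3.3.** *Let $D$ be an epigraph or $\mathbb R^3$. Let $u$ be bounded and continuous on $\overline D\times(-\infty,0]$, and a local solution with data $(-h'(u),0,0)$ in every cylinder. Then $u=0$.*

*Proof.* Assume $0\in\overline D$ and put $\kappa=2/(m-2)$. For integers $R\ge1$ define
$$
\omega=e^{-|x|/R},\qquad e(u)=\tfrac12\mathbb A\nabla u\cdot\nabla u+h(u),\qquad I_R(t)=\int_D\omega\,e(u),\qquad y(t)=R^{-3}\int_D\omega|u|^2.
$$
Note that $|\nabla\omega|\le\omega/R$ and $\int_D\omega\simeq R^3$. Also $h'(u):u=mh(u)$ and $h(u)\ge c|u|^m$.

By Caccioppoli's inequality, $\nabla u$ is bounded in $L^2$ on unit cylinders, uniformly in their position. Test functions with the weight $\omega$ are therefore admissible. Mollify the equation in time and test with $\omega$ times the mollified $u_t$. Since $h'(u)$ is bounded, this shows that $\sqrt\omega\,u_t$ is square integrable on bounded time intervals. Passing to the limit shows that $I_R$ is absolutely continuous, and justifies the test function $\omega u_t$ below.

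*Step 1: estimates at scale $R$.* Testing with $\omega u$ and with $\omega u_t$ gives
$$
R^3y'+2I_R\le CRy,\qquad I_R'+\tfrac12\int_D\omega|u_t|^2\le CR^{-2}I_R. \tag{3.3}
$$
By Jensen's inequality $I_R\ge cR^3y^{m/2}$, so $y'\le-cy^{m/2}+CR^{-2}y$. If $y$ exceeded a sufficiently large multiple of $R^{-2\kappa}$ at some time, it would be unbounded as $t\to-\infty$. Thus $y\le CR^{-2\kappa}$.

The first inequality in (3.3) now bounds the integral of $I_R$ over any interval of length $R^2$ by $CR^{3-2\kappa}$. Apply the second inequality starting from a time in $(t-2R^2,t-R^2)$ at which $I_R$ is at most its mean. This gives
$$
I_R(t)+\int_{t-R^2}^t\int_D\omega|u_t|^2\le CR^{1-2\kappa}\qquad(t<0). \tag{3.4}
$$
If $m=4$, then $\kappa=1$, and letting $R\to\infty$ proves $u=0$.

*Step 2: $m=6$.* Here $\kappa=1/2$, and monotone convergence in (3.4) gives
$$
\operatorname*{ess\,sup}_{t<0}\int_De(u)\le C,\qquad \int_{-\infty}^0\|u_t\|_{L^2(D)}^2<\infty.
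$$
In particular $\|u(t)\|_{L^6(D)}\le C$. We can choose times $t_R\in(-2R^2,-R^2)$ at which the equation and the energy bound hold, and such that $R\|u_t(t_R)\|_{L^2(D)}\to0$.

For $n\ge2$, let $\zeta$ equal $1$ on $B_n$, equal $2-\log|x|/\log n$ on $B_{n^2}\setminus B_n$, and vanish elsewhere. Then $\|\nabla\zeta\|_3^3=4\pi(\log n)^{-2}$. Put $\zeta_R=\zeta(\cdot/R)$ and test the equation at time $t_R$ with $\zeta_R^2u$. Young's and Hölder's inequalities give
$$
\int_D\zeta_R^2e(u)\le C\|\nabla\zeta\|_3^2\|u\|_6^2+CR\|\zeta^2\|_3\|u\|_6\|u_t\|_2.
$$
Since $\omega\le\zeta_R^2+e^{-n}$, we obtain
$$
\limsup_{R\to\infty}I_R(t_R)\le C(\log n)^{-4/3}+Ce^{-n}.
$$
As $n$ is arbitrary, $I_R(t_R)\to0$. By (3.3), $I_R(t)\le CI_R(t_R)$ for $t\in(-R^2,0)$. Hence $h(u)=0$, so $u=0$.

*Step 3: $h$ convex.* For $0<\delta\le1$ let $w(t)=u(t)-u(t-\delta)$. Monotonicity of $h'$ gives $\frac d{dt}\int_D\omega|w|^2\le CR^{-2}\int_D\omega|w|^2$. Together with (3.4), this implies
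$$
\int_D\omega|w(t)|^2\le CR^{-2}\int_{t-R^2}^t\int_D\omega|w|^2\le C\delta^2R^{-1-2\kappa}\to0.
$$
So $u$ is independent of time.

We finish with translations in the style of Savaré [18]. Let $|\tau|\le1$ and $\tau_3>L|(\tau_1,\tau_2)|$, so that $D+\sigma\tau\subset D$ for all $\sigma\ge0$. Put $u^\tau=u(\cdot+\tau)$ and $w=u^\tau-u$. By convexity,
$$
\tfrac\lambda2|\nabla w|^2\le e(u^\tau)-e(u)-\mathbb A\nabla u\cdot\nabla w-h'(u):w.
$$
Multiply by $\omega$, integrate, and use the equation tested with $\omega w$. Since $e\ge0$, we have $\int_D\omega\,e(u^\tau)\le e^{1/R}I_R$. Integration along segments gives $\int_D\omega|w|^2\le CI_R$. Therefore
$$
\tfrac\lambda2\int_D\omega|\nabla w|^2\le(e^{1/R}-1)I_R+\int_D\mathbb A\nabla u\cdot(w\otimes\nabla\omega)\le CR^{-1}I_R\le CR^{-2\kappa}\to0.
$$
Thus $w$ is constant. Since $u(x+k\tau)=u(x)+kw$ is bounded in $k\in\mathbb N$, we get $w=0$. The admissible $\tau$ contain an open set, so $u$ is constant. Then $h'(u)=0$, which forces $u=0$. ∎

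### 3.3. A priori estimates

Define
$$
\sigma_\Omega=1+(m-2)\Big(1-\frac5{2r}\Big),\qquad \sigma_\Gamma=1+(m-2)\Big(\frac12-\frac2s\Big),
$$
$$
N(U)=1+\|U_\Omega\|_{L^r(\mathcal C)}^{1/\sigma_\Omega}+\|U_\Gamma\|_{L^s(\mathcal G)}^{1/\sigma_\Gamma}.
$$

**Proposition 3.4.** *There is a constant $c$, independent of $T$, $Q_0$ and $U$, such that every solution $Q\in\mathcal Y$ of (2.4) satisfies*
$$
\|Q(t)\|_\infty\le c\big(N(U)+t^{-1/(m-2)}\big)\qquad(0<t\le T). \tag{3.5}
$$

*Proof.* Otherwise there are solutions $Q_k$ on intervals $[0,T_k]$, with controls $U_k$, such that
$$
\Lambda_k=\max_{x,t}\frac{|Q_k(x,t)|}{N(U_k)+t^{-1/(m-2)}}\to\infty.
$$
The quotient extends continuously by zero to $t=0$, so the maximum is attained at some $(x_k,t_k)$ with $t_k>0$. Set $M_k=|Q_k(x_k,t_k)|$ and $\varepsilon_k=M_k^{-(m-2)/2}$. Then
$$
M_k/N(U_k)\ge\Lambda_k,\qquad \varepsilon_k\to0,\qquad t_k/\varepsilon_k^2\ge\Lambda_k^{m-2},\qquad |Q_k|\le2M_k\ \text{ on }\overline\Omega\times[t_k/2,t_k].
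$$
Let $u_k(x,t)=M_k^{-1}Q_k(x_k+\varepsilon_kx,\,t_k+\varepsilon_k^2t)$. After passing to a subsequence, $x_k$ converges, and we use the coordinates of the epigraph attached to its limit. Then $u_k$ is a local solution in an epigraph $D^k$, on cylinders centered at $(0,0)$ whose radii tend to infinity. There $|u_k|\le2$, and $|u_k(0,0)|=1$.

With the controls and $b$ evaluated at the original points, the data of $u_k$ are
$$
f_k=\frac{\varepsilon_k^2}{M_k}\eta_\Omega U_{k,\Omega}-M_k^{1-m}\psi'(M_ku_k),\qquad F_k=-\varepsilon_k\mathbb Bu_k,\qquad g_k=\frac{\varepsilon_k}{M_k}\eta_\Gamma U_{k,\Gamma}-\varepsilon_kbu_k.
$$
In the new variables, the two control terms have $L^r$ and $L^s$ norms at most
$$
\eta_\Omega M_k^{-\sigma_\Omega}\|U_{k,\Omega}\|_r\le\eta_\Omega\Lambda_k^{-\sigma_\Omega},\qquad \eta_\Gamma M_k^{-\sigma_\Gamma}\|U_{k,\Gamma}\|_s\le\eta_\Gamma\Lambda_k^{-\sigma_\Gamma}.
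$$
Both tend to zero. Moreover, $M_k^{1-m}\psi'(M_k\,\cdot)\to h'$ uniformly on bounded sets.

Along a further subsequence, the functions defining $D^k$ converge locally uniformly, either to an $L$-Lipschitz function or to $-\infty$. Let $D$ be the limiting epigraph in the first case, and $\mathbb R^3$ in the second.

On every bounded cylinder, Lemma 3.1 bounds $u_k$ in a Hölder norm and Caccioppoli's inequality bounds $\nabla u_k$ in $L^2$, uniformly in $k$. Extend $u_k$ to the full cylinder with the same Hölder bound, and take a diagonal subsequence. We obtain a continuous $u$ on $\overline D\times(-\infty,0]$ with $|u|\le2$ and $|u(0,0)|=1$.

Every compact subset of $D$ eventually lies in $D^k$, and every compact subset of $\mathbb R^3\setminus\overline D$ eventually lies outside $D^k$. Hence, locally in $L^2$,
$$
1_{D^k}u_k\to1_Du,\qquad 1_{D^k}h'(u_k)\to1_Dh'(u),\qquad 1_{D^k}\nabla u_k\rightharpoonup1_D\nabla u.
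$$
The boundary integrals tend to zero, because the areas of $\partial D^k$ are locally uniformly bounded. So $u$ is a local solution with data $(-h'(u),0,0)$. This contradicts Proposition 3.3. ∎

### 3.4. Existence and continuity in space-time

**Theorem 3.5.** *Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain and let Assumption 2.1 hold. Let $Q_0\in C(\overline\Omega)$, $U_\Omega\in L^r(\mathcal C)$ and $U_\Gamma\in L^s(\mathcal G)$, with $5/2<r\le\infty$ and $4<s\le\infty$. Then (2.4) has exactly one bounded weak solution $Q$, and the following hold.*

1. *$Q\in C(\overline{\mathcal C})$. It is Hölder continuous on $\overline\Omega\times[\delta,T]$ for every $\delta>0$, and on $\overline{\mathcal C}$ if $Q_0$ is Lipschitz.*
2. *With $c$ independent of $T$, $Q_0$ and $U$, for $0<t\le T$,*
$$
\|Q(t)\|_\infty\le c\Big(1+\min\big\{\|Q_0\|_\infty,\,t^{-\frac1{m-2}}\big\}+\|U_\Omega\|_{L^r(\mathcal C)}^{1/\sigma_\Omega}+\|U_\Gamma\|_{L^s(\mathcal G)}^{1/\sigma_\Gamma}\Big). \tag{3.6}
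$$
3. *Neither $1/\sigma_\Omega$ nor $1/\sigma_\Gamma$ can be replaced in (3.6) by a smaller number.*

*Proof.* For uniqueness, test the difference of two bounded solutions with itself and apply Gronwall's lemma.

Let $K=N(U)+\|Q_0\|_\infty$ and $\tau=\delta K^{2-m}$, where $0<\delta\le\rho_0^2$. Regard the right side of (3.2) as a map $\mathcal T$ on $C(\overline\Omega\times[0,\min\{\tau,T\}])$. The definitions of $\sigma_\Omega$ and $\sigma_\Gamma$ give
$$
\tau^{1-\frac5{2r}}\|U_\Omega\|_r\le K,\qquad \tau^{\frac12-\frac2s}\|U_\Gamma\|_s\le K.
$$
Hence (3.1) yields $\|\mathcal T(0)\|_\infty\le c_0K$, with $c_0$ independent of $\delta$.

Now use (3.1) with all exponents infinite. On the ball of radius $2c_0K$, the Lipschitz constant of $\mathcal T$ is at most $C(\tau K^{m-2}+\tau^{1/2})\le C\sqrt\delta$. Fix $\delta$ so that this is at most $1/2$. We obtain a solution with $|Q|\le2c_0K$ up to time $\min\{\tau,T\}$.

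For $t\ge\tau$, as long as the solution exists, (3.5) gives
$$
\|Q(t)\|_\infty\le c\big(N(U)+\delta^{-1/(m-2)}K\big).
$$
The local construction can therefore be repeated with a fixed step until $T$ is reached, and $|Q|\le cK$ throughout. This bound and (3.5) give (3.6). Assertion 1 follows from (3.2) and Proposition 3.2.

For assertion 3, take $Q_0=0$, a point $x_0\in\Gamma$, and a unit tensor $E\in\mathbf S_0$. Choose $0\le\phi\in C_c^\infty(B_1\times(0,1))$ with $\phi=1$ on $B_{1/2}\times(\frac14,\frac34)$. For large $M$, put $\varepsilon=M^{-(m-2)/2}$ and $P=\phi((x-x_0)/\varepsilon,t/\varepsilon^2)E$. Use either
$$
U=(M\varepsilon^{-2}P,0)\qquad\text{or}\qquad U=(0,M\varepsilon^{-1}P).
$$
The norm of the nonzero component is comparable to $M^{\sigma_\Omega}$ or $M^{\sigma_\Gamma}$, respectively.

Test (2.4) with $P$ and move all derivatives onto $P$. With $X=\|Q\|_{L^\infty(\mathcal C)}$, both choices give
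$$
M\varepsilon^3\le C\big(\varepsilon^3X+\varepsilon^5(1+X^{m-1})\big).
$$
Since $\varepsilon^2=M^{2-m}$, this forces $X\ge cM$ for large $M$. ∎

**Remark 3.6.** For the truncated potential of [20], $\psi'$ is globally Lipschitz, so $\mathcal T$ is a contraction on a time interval independent of the data. Iterating gives continuity and the linear bound $\|Q\|_\infty\le C_T(\|Q_0\|_\infty+\|U_\Omega\|_r+\|U_\Gamma\|_s)$. Thus [20, Thm. 3.11] also extends to (2.1) for its original potential.

**Remark 3.7.** Apart from its boundary, the range (2.1) is the largest in which $a$ is bounded below on the unit sphere of $\mathbf H$ for every Lipschitz domain. Suppose that $\mathbb A\xi\cdot\xi<0$ for some $\xi$. For $0\ne\chi\in C_c^\infty(1,2)$, let
$$
P=\chi(x_3)\xi_3+\chi'(x_3)(x_1\xi_1+x_2\xi_2).
$$
On the cone $\{|(x_1,x_2)|<\delta x_3\}$ we have $\nabla P=\chi'(x_3)\xi+O(\delta)$. So the integral of $\mathbb A\nabla P\cdot\nabla P$ over the cone is negative for small $\delta$. If $\Omega$ has such a tip, then $P_\varepsilon=P(\cdot/\varepsilon)$, restricted to the tip, satisfies $a(P_\varepsilon,P_\varepsilon)=-c\varepsilon+O(\varepsilon^2)$, while $\|P_\varepsilon\|_2^2\simeq\varepsilon^3$.

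## 4. Existence of optimal controls

From now on $r,s<\infty$, and $Q_0\in C(\overline\Omega)$ except in Theorem 5.5. Theorem 3.5 defines the control-to-state operator $S:\mathcal U\to\mathcal Y$.

**Theorem 4.1.** *If $U_n\rightharpoonup U$ in $\mathcal U$, then $S(U_n)\to S(U)$ uniformly on $\overline{\mathcal C}$. If $\mathcal U_{\rm ad}$ is bounded in $L^r(\mathcal C)\times L^s(\mathcal G)$ and (2.5) has a feasible point, then (2.5) has a solution.*

*Proof.* By (3.6), the states $S(U_n)$ are uniformly bounded. By (3.2) and the compactness of $\mathsf G$, every subsequence has a uniformly convergent subsequence. Its limit satisfies (3.2) with the control $U$, and so equals $S(U)$.

A minimizing sequence is bounded in the reflexive space $\mathcal U$; when $\gamma>0$, the cost bounds $\partial_tU_\Gamma$. A subsequence converges weakly to some $\bar U\in\mathcal U_{\rm ad}$. The states converge uniformly, so $S(\bar U)\in\mathcal K$ and $J_1$ converges. Since $J_2$ is weakly lower semicontinuous, $\bar U$ is optimal. ∎

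The theorem applies to (2.6) with $\varepsilon=0$, that is, to exact defects on an arbitrary compact set, whenever this constraint is feasible.

## 5. First-Order Optimality Conditions and the Adjoint Equation

For $\bar Q\in\mathcal Y$, let $\Xi=\mathsf L(f,F,g)$ solve
$$
\langle\Xi_t,P\rangle+a(\Xi,P)+(\psi''(\bar Q)\Xi,P)=(f,P)+(F,\nabla P)+(g,P)_\Gamma,\qquad \Xi(0)=0. \tag{5.1}
$$

**Theorem 5.1.** *For $q>5$, the operator $\mathsf L:L^r(\mathcal C)\times L^q(\mathcal C)\times L^s(\mathcal G)\to\mathcal Y$ is bounded. The map $S:\mathcal U\to\mathcal Y$ is real analytic. With $\bar Q=S(\bar U)$ and $\Xi=S'(\bar U)H$,*
$$
\Xi=\mathsf L(\eta_\Omega H_\Omega,0,\eta_\Gamma H_\Gamma),\qquad S''(\bar U)[H,H]=-\mathsf L(\psi'''(\bar Q)[\Xi,\Xi],0,0).
$$

*Proof.* Equation (5.1) reads $(I+\mathsf K)\Xi=\mathsf G(f,F,g)$, where $\mathsf K\Xi=\mathsf G(\psi''(\bar Q)\Xi,\mathbb B\Xi,b\Xi)$. The operator $\mathsf K$ is compact on $C(\overline{\mathcal C})$, and $I+\mathsf K$ is injective by the energy estimate. Hence $I+\mathsf K$ is invertible on $C(\overline{\mathcal C})$. It is also invertible on $\mathcal Y$, because $\mathsf K$ maps $C(\overline{\mathcal C})$ boundedly into $\mathcal Y$.

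The difference of the two sides of (3.2) is a continuous polynomial map $\mathcal Y\times\mathcal U\to\mathcal Y$, whose derivative in $Q$ is $I+\mathsf K$. The analytic implicit function theorem applies, and the formulas follow by differentiation. ∎

**Lemma 5.2.** *For every $j\in C(\overline{\mathcal C})^*$ there is a unique $R\in\bigcap_{1<p<5/4}L^p(0,T;W^{1,p}(\Omega))$ such that $R\in L^{r'}(\mathcal C)$, $R|_{\mathcal G}\in L^{s'}(\mathcal G)$, and*
$$
\iint_{\mathcal C}R:f+\iint_{\mathcal G}R:g=j\big(\mathsf L(f,0,g)\big)\quad\text{for all }(f,g)\in L^r(\mathcal C)\times L^s(\mathcal G). \tag{5.2}
$$
*It solves the adjoint equation*
$$
\int_0^T\big[(R,P_t)+a(R,P)+(\psi''(\bar Q)R,P)\big]\,dt=j(P)\quad\text{for all }P\in C^\infty(\overline{\mathcal C})\text{ with }P(0)=0. \tag{5.3}
$$

*Proof.* Let $X=L^p(0,T;W^{1,p}(\Omega))$ with $1<p<5/4$. Every $\Lambda\in X^*$ is represented by a pair $(f,F)\in L^{p'}\times L^{p'}$ of comparable norm, and $p'>5$. The corresponding solution $\Xi_\Lambda$ of (5.1) depends only on $\Lambda$. By Theorem 5.1, $\Lambda\mapsto j(\Xi_\Lambda)$ is bounded on $X^*$. Since $X$ is reflexive, this functional is represented by some $R\in X$.

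Bounded $f$ and $g$ define elements of $X^*$, which gives (5.2) for such data. This determines $R$, independently of $p$. The bound $|j(\mathsf L(f,0,g))|\le C(\|f\|_r+\|g\|_s)$ gives the stated integrability, and (5.2) extends by density. For (5.3), choose $\Lambda$ so that $\Xi_\Lambda=P$ and use the symmetry of $a$. ∎

**Theorem 5.3.** *Suppose that $\mathcal K$ has nonempty interior relative to a closed affine subspace of finite codimension that contains it. Let $\bar U$ be a local minimizer of (2.5) in $\mathcal U$, and let $\bar Q=S(\bar U)$. Then there are $\lambda_0\in\{0,1\}$ and an $\mathbf S_0$-valued Radon measure $\mu$ on $\overline{\mathcal C}$, not both zero, such that*
$$
\langle\mu,P-\bar Q\rangle\le0\qquad\text{for all }P\in\mathcal K, \tag{5.4}
$$
$$
\eta_\Omega\iint_{\mathcal C}R:(U_\Omega-\bar U_\Omega)+\eta_\Gamma\iint_{\mathcal G}R:(U_\Gamma-\bar U_\Gamma)+\lambda_0J_2'(\bar U)(U-\bar U)\ge0\qquad\text{for all }U\in\mathcal U_{\rm ad}. \tag{5.5}
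$$
*Here $R$ is the adjoint state of Lemma 5.2 for $j=\lambda_0J_1'(\bar Q)+\mu$. One can take $\lambda_0=1$ if $0$ is an interior point of*
$$
\mathcal Z=\bar Q+S'(\bar U)(\mathcal U_{\rm ad}-\bar U)-\mathcal K\subset C(\overline{\mathcal C}).
$$

*Proof.* We use the multiplier rule under Robinson's condition [1, §3.1]. Let $\Phi$ be a $C^1$ functional and $S$ a $C^1$ map between Banach spaces, and let $\mathcal U_{\rm ad},\mathcal K$ be closed and convex. If $\bar U$ locally minimizes $\Phi$ on $\mathcal U_{\rm ad}\cap S^{-1}(\mathcal K)$ and $0\in\operatorname{int}\mathcal Z$, then some $\mu$ satisfies (5.4) and
$$
\Phi'(\bar U)(U-\bar U)+\langle\mu,S'(\bar U)(U-\bar U)\rangle\ge0\qquad(U\in\mathcal U_{\rm ad}).
$$
For $\Phi=J_1\circ S+J_2$, Theorem 5.1 and (5.2) turn this into (5.5) with $\lambda_0=1$.

Suppose instead that $0\notin\operatorname{int}\mathcal Z$. The convex set $\mathcal Z$ contains $\bar Q-\mathcal K$, and in particular $0$. Its linear span is therefore closed and of finite codimension. If the span is a proper subspace, choose $\mu\ne0$ annihilating it. Otherwise $\mathcal Z$ contains a relatively open ball in an affine subspace of finite codimension, together with finitely many points spanning the remaining directions. Then $\mathcal Z$ has nonempty interior, and the Hahn-Banach theorem gives $\mu\ne0$ with $\mu\ge0$ on $\mathcal Z$.

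In either case, evaluating $\mu$ on $\bar Q-\mathcal K$ gives (5.4). Evaluating it on $S'(\bar U)(\mathcal U_{\rm ad}-\bar U)$ gives (5.5) with $\lambda_0=0$. ∎

The set (2.6) satisfies the hypothesis when $\varepsilon>0$, since $0$ is an interior point relative to the subspace $\{P(z_1)=\dots=P(z_n)=0\}$. Without state constraints we have $\lambda_0=1$ and $\mu=0$, and $R$ is the usual weak adjoint state in $\mathcal W$.

**Remark 5.4.** Theorem 5.1 and (5.2) also give the second-order formula asked for in [20, §8]. With $\Xi=S'(\bar U)H$ and the adjoint state $R$ for $j=J_1'(\bar Q)$,
$$
(J_1\circ S+J_2)''(\bar U)[H,H]=J_1''[\Xi,\Xi]+J_2''[H,H]-\iint_{\mathcal C}\psi'''(\bar Q)[\Xi,\Xi]:R.
$$

Finally, [20, Thms. 4.1 and 5.3] allow unbounded control sets, but the optimality condition there assumes that the optimal control lies in $L^r\times L^s$. Without state constraints this assumption can be removed. The next result covers both (2.2) and the truncated potential.

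**Theorem 5.5.** *Assume (2.1), and let $\psi\in C^3$ satisfy $\psi''\ge-C$ and $|\psi'''(Q)|\le C(1+|Q|)$. Let $Q_0\in\mathbf V$ and $\alpha_{\mathcal C},\alpha_{\mathcal G},\gamma>0$. Let $\mathcal U_{\rm ad}$ be any nonempty, closed, convex subset of $L^2(\mathcal C)\times H^1(0,T;L^2(\Gamma))$. Then every control has a unique state in $L^\infty(0,T;\mathbf V)\cap H^1(0,T;\mathbf H)$, and the problem without state constraints has a solution. Every local minimizer satisfies (5.5) with $\lambda_0=1$, where $R\in\mathcal W$ is the weak adjoint state for $j=J_1'(\bar Q)$.*

*Proof.* See Appendix C. ∎

## 6. Conclusions

On three-dimensional Lipschitz domains, continuity of the controlled LdG flow depends neither on a reduction to scalar equations nor on a truncation of the potential. Under Assumption 2.1, positivity of the elastic form and coercivity of the potential give a bound with the exponents predicted by scaling. This makes pointwise constraints on eigenvalues and defects accessible to the usual tools of optimal control.

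We have not treated the cubic elastic term, the boundary of the range (2.1), or potentials of degree above six with nonconvex leading part. Feasibility of the state constraints is assumed, since it is a question of controllability. For a defect prescribed exactly along a curve, we obtain existence of optimal controls but no multiplier rule.

## Appendix A. Proof of Lemma 3.1

Constants depend only on the quantities listed in the lemma. Write $\mathcal Lw=-\operatorname{div}(\mathbb A\nabla w)$ and $\mathcal Nw=(\mathbb A\nabla w)\nu$. Flattening the boundary gives $|D_\rho|\simeq\rho^3$, a uniform trace inequality, and
$$
\inf_{k\in\mathbf S_0}\int_{D_\rho}|u-k|^2\le C\rho^2\int_{D_{K\rho}}|\nabla u|^2,\qquad K=(1+L)^2. \tag{A.1}
$$

*Step 1: a weighted inequality.* Suppose first that $\varphi$ is smooth and that $w\in H^2(D)$ vanishes outside $B_3$. We claim that
$$
\int_D\frac{|\nabla w|^2}{|x|}\le C\Big(\|\mathcal Lw\|_{L^2(D)}^2+\|\nabla w\|_{L^2(D)}^2+\|\mathcal Nw\|_{L^2(\partial D)}^2\Big). \tag{A.2}
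$$
Symmetry of $\mathbb A$ gives the Rellich identity
$$
\int_{\partial D}\nu_3\,\mathbb A\nabla w\cdot\nabla w=2\int_{\partial D}\mathcal Nw:\partial_3w+2\int_D\mathcal Lw:\partial_3w.
$$
Since $-\nu_3\ge(1+L^2)^{-1/2}$, (2.3) shows that $\|\nabla w\|_{L^2(\partial D)}^2$ is bounded by the right side of (A.2).

Let $H\in C_c^\infty(D\setminus\{0\};\mathbf S_0^3)$. Using the Fourier transform on $\mathbb R^3$, solve $\operatorname{div}(\mathbb A\nabla v)=\operatorname{div}H$ and put $\Psi=(-\Delta)^{-1}\operatorname{curl}(H-\mathbb A\nabla v)$. Then
$$
H=\mathbb A\nabla v+\operatorname{curl}\Psi.
$$
The fields $v,\Psi$ are smooth and $O(|x|^{-2})$ at infinity. Their gradients are obtained from $H$ by Fourier multipliers that are homogeneous of degree zero and smooth off the origin. Such multipliers are bounded on $L^2(|x|\,dx)$, because $|x|$ is an $A_2$ weight [19, Ch. V].

For $z=v$ or $z=\Psi$, the identity $\operatorname{div}(x/|x|)=2/|x|$ gives Hardy's inequality $\int|z|^2/|x|\le\int|x||\nabla z|^2$. Vertical integration gives $\int_{\partial D}|z|^2\le C\int_D|z||\nabla z|$. Therefore
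$$
\int_{\mathbb R^3}\frac{|z|^2}{|x|}+\int_{\partial D}|z|^2\le C\int_D|x||H|^2.
$$
Integration by parts yields
$$
\int_D\nabla w\cdot H=\int_D\mathcal Lw:v+\int_{\partial D}\mathcal Nw:v+\int_{\partial D}(\Psi\times\nabla w)\cdot\nu.
$$
Apply the Cauchy-Schwarz inequality and take the supremum over $H$ with $\int_D|x||H|^2\le1$. This proves (A.2).

*Step 2: Lipschitz boundaries.* Let $D$ be any epigraph. Suppose that $w,F\in H^1(D)$ and $f\in L^2(D)$ vanish outside $B_2$, and that $\int_D\mathbb A\nabla w\cdot\nabla P=\int_D(f:P+F\cdot\nabla P)$ for all $P\in H^1(D)$. Then
$$
\int_D\frac{|\nabla w|^2}{|x|}\le C\big(\|w\|_{L^2}^2+\|f\|_{L^2}^2+\|F\|_{H^1}^2\big). \tag{A.3}
$$
To see this, mollify $\varphi$ and add a small constant. This gives smooth epigraphs $D^j\subset D$ with the same $L$, whose defining functions converge uniformly to $\varphi$. Let $w_j\in H^1(D^j)$ solve
$$
\mathcal Lw_j+w_j=f+w-\operatorname{div}F\ \text{ in }D^j,\qquad \mathcal Nw_j=F\nu\ \text{ on }\partial D^j.
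$$
The energy estimate bounds $\|w_j\|_{H^1}^2$ by the right side of (A.3). The usual difference quotient argument on smooth domains gives $w_j\in H^2(D^j)$.

Apply (A.2) to $\chi w_j$, where $\chi\in C_c^\infty(B_3)$ equals $1$ on $B_2$. By the uniform trace inequality, $\int_{D^j\cap B_2}|\nabla w_j|^2/|x|$ is bounded by the right side of (A.3). The zero extensions of $w_j$ and $\nabla w_j$ converge weakly to $w$ and $\nabla w$, since the limiting problem on $D$ has the unique solution $w$. Lower semicontinuity gives (A.3).

*Step 3: elliptic decay.* Let $x_0=0\in\overline D$. Suppose that $u\in H^1(D_1)$ satisfies $\int_D\mathbb A\nabla u\cdot\nabla P=\int_Df:P$ for all $P\in C_c^\infty(B_1)$, with $f\in L^2(D_1)$. Set $\Phi(\rho)=\int_{D_\rho}|\nabla u|^2/|x|$.

For a cutoff $\zeta$ between $B_\rho$ and $B_{2\rho}$, the function $\zeta(u-k)$ has data $\zeta f-(\mathbb A\nabla u)\nabla\zeta$ and $\mathbb A((u-k)\otimes\nabla\zeta)$. Rescaling (A.3) and using (A.1), we find
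$$
\Phi(\rho)\le C_1\rho^{-1}\int_{D_{2K\rho}}|\nabla u|^2+C_1\rho\|f\|_2^2\qquad(2K\rho\le1). \tag{A.4}
$$
In particular $\Phi(1/2K)$ is finite. We may assume $C_1\ge1$. With $\theta=1/(2C_1)$ and $2K\rho\le1/2K$,
$$
\rho^{-1}\int_{D_{2K\rho}}|\nabla u|^2\le\theta\,\Phi(\theta\rho)+2K\big(\Phi(2K\rho)-\Phi(\theta\rho)\big).
$$
Insert this in (A.4) and use $\Phi(\theta\rho)\le\Phi(\rho)$. As in Widman's hole-filling argument, we obtain
$$
\Phi(\theta\rho)\le\frac{2KC_1}{2KC_1+1/2}\,\Phi(2K\rho)+C\rho\|f\|_2^2.
$$
Iteration gives an exponent $\alpha_0\in(0,1/2)$ with
$$
\int_{D_\rho}|\nabla u|^2\le C\rho^{1+2\alpha_0}\int_{D_1}\big(|\nabla u|^2+|f|^2\big)\qquad(0<\rho\le1). \tag{A.5}
$$

*Step 4: parabolic decay.* Put $\operatorname{osc}(u,\rho)=\inf_k\rho^{-5/2}\|u-k\|_{L^2(\mathcal P_\rho)}$. Let $v$ be a local solution in $\mathcal P_1$ with zero data.

Time mollifications of $v$ and their time derivatives are again local solutions. With nested cutoffs $\zeta$, test the equation with $\zeta^2v$ and $\zeta^2v_t$, and test the differentiated equation with $\zeta^2v_t$. This gives
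$$
\operatorname*{ess\,sup}_{t_0-1/4<t<t_0}\int_{D_{1/2}}\big(|\nabla v|^2+|v_t|^2\big)\le C\|v\|_{L^2(\mathcal P_1)}^2.
$$
At a fixed time in $(t_0-\rho^2,t_0)$, apply (A.5) on $D_{1/2}$ with $f=-v_t$, and then (A.1). Use the bound on $v_t$ to compare with the other times. For small $\rho$, we obtain a constant $k$ with
$$
\int_{D_\rho}|v(t)-k|^2\le C(\rho^{3+2\alpha_0}+\rho^4)\|v\|_{L^2(\mathcal P_1)}^2\qquad(t_0-\rho^2<t<t_0).
$$
Constants are solutions, so $\operatorname{osc}(v,\rho)\le C\rho^{\alpha_0}\operatorname{osc}(v,1)$ for all $\rho\le1$.

*Step 5: nonzero data.* Let $u$ be a local solution in $\mathcal P_\rho$. Let $w$ solve the problem on $D\times(t_0-\rho^2,t_0)$ with zero initial value and with the data of $u$ extended by zero. The energy estimate, scaling and Hölder's inequality give
$$
\rho^{-5/2}\|w\|_{L^2(\mathcal P_\rho)}\le Cd(\rho),\qquad d(\rho)=\rho^{2-\frac5r}\|f\|_r+\rho^{1-\frac5q}\|F\|_q+\rho^{1-\frac4s}\|g\|_s.
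$$
Step 4 applies to $u-w$. Hence, for $0<\theta<1$,
$$
\operatorname{osc}(u,\theta\rho)\le C\theta^{\alpha_0}\operatorname{osc}(u,\rho)+C\theta^{-5/2}d(\rho).
$$
Fix $0<\alpha<\min\{\alpha_0,\,2-5/r,\,1-5/q,\,1-4/s\}$, choose $\theta$ small, and iterate. For a solution in $\mathcal P_1$ this yields
$$
\operatorname{osc}(u,\rho)\le C\rho^\alpha\big(\|u\|_{L^2(\mathcal P_1)}+d(1)\big)
$$
for all $\rho\le1/2$ and all centers in $\overline{\mathcal P}_{1/2}$. Campanato's characterization of Hölder continuity proves the lemma at unit scale. The general case follows by scaling. ∎

## Appendix B. Proof of Proposition 3.2

The bounds in $\mathcal W$ are the standard energy estimates. If $u_0=0$, extend $u$ and the data by zero to negative times. Lemma 3.1 on cylinders of radius $\rho_0$ then gives the assertion about $\mathsf G$. It also gives Hölder continuity of $\mathsf G_0u_0$ away from $t=0$. For Lipschitz $u_0$, we have $\mathsf G_0u_0=u_0-\mathsf G(0,\mathbb A\nabla u_0,0)$, which is Hölder continuous on $\overline{\mathcal C}$.

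To prove (3.1), fix $x_0\in\overline\Omega$ and set $\rho=\sqrt t$ and $\omega=e^{-|x-x_0|/\rho}$. Then $\int_\Omega\omega\le C\rho^3$ and $\int_\Gamma\omega\le C\rho^2$. The $W^{1,1}$ trace inequality gives
$$
\int_\Gamma\omega|u|^2\le C\int_\Omega\omega\big(|u||\nabla u|+\rho^{-1}|u|^2\big).
$$
Testing with $\omega u$ and absorbing the gradient terms, we get
$$
\frac d{dt}\int_\Omega\omega|u|^2\le C\int_\Omega\omega\big(\rho^{-2}|u|^2+\rho^2|f|^2+|F|^2\big)+C\rho\int_\Gamma\omega|g|^2.
$$
Apply Gronwall's lemma on $(0,\rho^2)$ and Hölder's inequality. It follows that $\rho^{-3}\int_\Omega\omega|u|^2$ is bounded on this interval by the square of the right side of (3.1). Lemma 3.1 on the cylinder of radius $\rho$ with vertex $(x_0,t)$ now proves (3.1).

Finally, approximate a continuous $u_0$ uniformly by Lipschitz functions. By (3.1), $\mathsf G_0u_0$ is continuous up to $t=0$. ∎

## Appendix C. Proof of Theorem 5.5

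We use the Galerkin scheme as in [20, §3], with initial values converging in $\mathbf V$. Since $\psi''\ge-C$, testing with $Q$ gives a bound in $L^\infty(0,T;\mathbf H)\cap L^2(0,T;\mathbf V)$. Testing with $Q_t$ gives
$$
\|Q_t\|_2^2+\frac d{dt}\Big(\tfrac12a(Q,Q)+\int_\Omega\psi(Q)-\eta_\Gamma(U_\Gamma,Q)_\Gamma\Big)=\eta_\Omega(U_\Omega,Q_t)-\eta_\Gamma(\partial_tU_\Gamma,Q)_\Gamma.
$$
Because $-C(1+|Q|^2)\le\psi(Q)\le C(1+|Q|^4)$, this bounds $Q$ in $L^\infty(0,T;\mathbf V)\cap H^1(0,T;\mathbf H)$, uniformly on bounded sets of controls. That space embeds compactly in $C([0,T];L^4(\Omega))$, which allows passage to the limit in $\psi'(Q)$.

The same bound and compactness apply along a minimizing sequence, which is bounded because $J_2$ is coercive. Weak lower semicontinuity then gives an optimal control.

Let $\Theta$ be the difference of two states whose controls are $\bar U+H$ and $\bar U$. Testing with $\Theta$ gives
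$$
\|\Theta\|_{L^\infty(0,T;\mathbf H)}+\|\Theta\|_{L^2(0,T;\mathbf V)}\le C\|H\|,
$$
and in particular uniqueness. Since $\psi''(\bar Q)\in L^\infty(0,T;L^3(\Omega))$ and $\psi''\ge-C$, the linearized and adjoint equations are well posed in $\mathcal W$. For $\|H\|\le1$,
$$
\|\psi'(\bar Q+\Theta)-\psi'(\bar Q)-\psi''(\bar Q)\Theta\|_{L^{6/5}}\le C(1+\|\bar Q\|_6+\|\Theta\|_6)\|\Theta\|_3^2\le C\|\Theta\|_{\mathbf H}\|\Theta\|_{\mathbf V}.
$$
This remainder is $O(\|H\|^2)$ in $L^2(0,T;\mathbf V^*)$. Hence the control-to-state map is Fréchet differentiable into $\mathcal W$. Integration by parts in $\mathcal W$ expresses the derivative of the reduced cost through $R$, and convexity of $\mathcal U_{\rm ad}$ gives (5.5). ∎
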